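# The price of Bahadur efficiency for density estimators in $L^1(\mathbb R^d)$ on slowly mixing Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei and Wu proved that the kernel estimator of the invariant density is optimal in the Bahadur sense for Markov chains satisfying the Deuschel–Stroock uniformity condition. We determine what this optimality costs on slowly mixing chains. Let $\delta,\gamma\in(0,1)$ and $\alpha\in(0,1]$, and consider the estimators that attain at least the fraction $\alpha$ of the Lei–Wu exponent, at every level and on every chain of their model. For these estimators, we seek the best bound on the probability of an $L^1$ error larger than $\delta$ that holds for every stationary chain with an invariant density and with $\beta$-mixing rate $O(e^{-m^\gamma})$. This bound is
$$\exp\{-(1+o(1))(\theta n)^\gamma\},\qquad \theta=\min\{1/2,\ 1-\alpha+\alpha\delta/2\}.$$
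In particular, the kernel estimator, for which $\theta=\delta/2$, can be improved on this class, but only by giving up efficiency. The lower bound is realized, along a subsequence, by one fixed chain depending on the estimator. The upper bound is attained by a block-trimmed kernel estimator.

*Keywords:* Large deviations; Kernel density estimator; Bahadur efficiency; Subgeometric ergodicity; Individual lower bounds

## 1. Introduction

Let $(X_n)_{n\ge0}$ be a Markov chain on a Borel set $E\subset\mathbb R^d$, with transition kernel $P$ and invariant probability $\mu(dx)=f(x)\,dx$, both unknown. An *estimator* of $f$ is a sequence of measurable maps $T_n=T_n(X_0,\dots,X_{n-1})$ with values in $L^1(\mathbb R^d)$. The standard example is
$$f_n^*(x)=\frac1n\sum_{i=0}^{n-1}K_{h_n}(x-X_i),\qquad K_h(x)=h^{-d}K(x/h),\tag{1.1}$$
where $K$ is a probability density and
$$h_n\to0,\qquad nh_n^d\to\infty.\tag{1.2}$$

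For independent observations, Devroye [6] proved that $\|f_n^*-f\|_1\to0$ exponentially fast in probability, and Louani [14] found the exponent. Lei and Wu [13] treated chains satisfying the following condition of Deuschel and Stroock [5].

**H1.** For some integers $1\le l\le N$ and some $M\ge1$, one has $P^l(x,\cdot)\le \frac MN\sum_{j=1}^NP^j(y,\cdot)$ for all $x,y\in E$.

Let $\Theta$ be the set of pairs $(P,\mu)$ as above, on any $E$, which satisfy H1. Put
$$J(\nu)=\sup_u\int\log\frac u{Pu}\,d\nu,\qquad I(\delta)=\inf\{J(\nu):\ \nu\ll dx,\ \|\nu-\mu\|_{\rm TV}>\delta\},$$
where $\nu$ is a probability on $E$ and $u$ ranges over the Borel functions bounded away from $0$ and $\infty$. By [13, Theorem 2.3], on $\Theta$,
$$\limsup_{n\to\infty}\frac1n\log\mathbb P_\mu(\|f_n^*-f\|_1>\delta)\le-I(\delta-).\tag{1.3}$$
By [13, Theorem 2.4] and its proof, no estimator that is consistent on $\Theta$ has an exponent larger than $I(\delta)$. So $f_n^*$ is efficient in the sense of Bahadur [3]. Lei [12] obtained corresponding results for a class of reversible chains.

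For subgeometrically mixing chains, deviations of empirical means need not be exponentially unlikely. Deviation inequalities in this setting are due, among others, to Douc, Guillin and Moulines [8], Merlevède, Peligrad and Rio [16], and Adamczak and Bednorz [1]. For the mixing rate $e^{-m^\gamma}$, [16] bounds the probability of a fixed deviation of a bounded observable by $e^{-cn^\gamma}$, without identifying the best $c$. For polynomial rates, Dedecker, Gouëzel and Merlevède [4] give bounds together with examples showing that their order is optimal. These results concern empirical means, and leave open what other estimators can achieve.

Natural competitors come from the median-of-means method of Nemirovsky and Yudin [17]. It was developed in metric spaces by Hsu and Sabato [9], applied to kernel estimators by Humbert et al. [10], and studied under strong mixing by Lovas and Tukora [15].

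We ask whether the optimality theorem of [13] can be extended: is there an estimator that is efficient on $\Theta$ and also optimal on slowly mixing chains? We show that there is none, and we find the exact trade-off for $\delta<1$. The closest analogue we know is Jurečková's study [11] of location estimators for a fixed independent sample, where the mean has good tail behaviour under light tails and poor tail behaviour under heavy ones.

The results are stated in Section 2. Section 3 contains the lemmas, including the construction of the unfavourable chains. The four theorems are proved in Sections 4–7.

## 2. Main results

The norm $\|\cdot\|_{\rm TV}$ is normalized to equal the $L^1$ norm on densities, $\|V\|$ is the sup norm, and $H(\cdot|\cdot)$ is relative entropy. The laws of the chains with kernels $P$ and $Q$ and initial law $\lambda$ are $\mathbb P_\lambda$ and $\mathbb Q_\lambda$.

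Throughout, $R:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $R(0)=0$ and
$$R(t)/t\to0,\qquad R(t)/\log t\to\infty\qquad(t\to\infty).$$
Thus $R$ is subadditive, and $R(at)\ge aR(t)$ for $a\in[0,1]$. The main example is $R(t)=t^\gamma$ with $0<\gamma<1$. Let $\Theta_R$ be the set of pairs $(P,\mu)$, with $\mu P=\mu\ll dx$, such that
$$\beta(m):=\frac12\int\|P^m(x,\cdot)-\mu\|_{\rm TV}\,\mu(dx)=O(e^{-R(m)}).$$

Our first result says that an estimator which performs very well on one rapidly mixing chain must perform badly on some chain of $\Theta_R$.

**Theorem 2.1.** *Let $(P,\mu)\in\Theta$ satisfy* H1 *with $l=N=1$. Let $s,\delta>0$ and $\theta\in(0,1)$. Suppose that the estimator $T_n$ satisfies*
$$\liminf_{n\to\infty}\frac1n\log\mathbb P_\mu(\|T_n-f\|_1>s)<-(1-\theta)I(s+\delta).\tag{2.1}$$
*Then there is $(Q,\nu)\in\Theta_R$ on the same state space, with $\nu=g\,dx$, such that*
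$$\mathbb Q_\nu(\|T_n-g\|_1>\delta)\ge n^{-4}e^{-R(\theta n)}\quad\text{for infinitely many }n.\tag{2.2}$$

For $\alpha\in(0,1]$, call $T_n$ *$\alpha$-efficient* if
$$\limsup_{n\to\infty}\frac1n\log\mathbb P_\mu(\|T_n-f\|_1>s)\le-\alpha I(s-)\quad\text{for all }(P,\mu)\in\Theta\text{ and }s>0.$$
By (1.3), $f_n^*$ is $1$-efficient.

**Theorem 2.2** (Lower bounds).

(a) *Let $T_n$ be $\alpha$-efficient, $\delta\in(0,2)$ and $1-\alpha+\alpha\delta/2<\theta<1$. Then* (2.2) *holds for some $(Q,\nu)\in\Theta_R$ on $[0,1]^d$.*

(b) *Let $T_n$ be any estimator and $\delta\in(0,1)$. Then* (2.2) *holds with $\theta=1/2$ for some $(Q,\nu)\in\Theta_R$ on $[0,1]^d$.*

We now define estimators that attain these bounds. Choose block lengths $w=w_n\le n$ such that
$$w_nh_n^d\to\infty,\qquad \frac{R(w_n)/w_n}{R(n)/n}\to\infty.\tag{2.3}$$
For $R(t)=t^\gamma$ this means $h_n^{-d}\ll w_n\ll n$. That is possible for every bandwidth satisfying (1.2), and it does not require knowing $\gamma$. For general $R$, (2.3) holds if $w_n\to\infty$ slowly enough and then $h_n\to0$ slowly enough.

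Let $k=\lfloor n/w\rfloor$, so that $k\to\infty$ and $k=o(n)$. Put
$$f_{n,j}=\frac1w\sum_{(j-1)w\le i<jw}K_{h_n}(\cdot-X_i),\qquad 1\le j\le k.$$
Let $\rho_j$ be the smallest radius of a closed $L^1$ ball centred at $f_{n,j}$ that contains $f_{n,i}$ for more than $k/2$ indices $i$. Let $j_*$ minimize $\rho_j$; this is the metric median of [17, 9]. Let $S_*$ consist of the $k'=\lceil\alpha k\rceil$ indices $j$ for which $f_{n,j}$ is nearest to $f_{n,j_*}$. All ties are broken by index. Define
$$T_n^\alpha=\frac1{k'}\sum_{j\in S_*}f_{n,j},\qquad \theta(\alpha,\delta)=\min\Big\{\frac12,\ 1-\alpha+\frac{\alpha\delta}2\Big\}.$$

**Theorem 2.3** (Upper bounds). *Assume* (1.2)*, and in* (b) *and* (c) *also* (2.3)*. Let $\delta\in(0,2)$ and $\alpha\in(0,1]$.*

(a) *For every $(P,\mu)\in\Theta_R$,*
$$\limsup_{n\to\infty}\frac{\log\mathbb P_\mu(\|f_n^*-f\|_1>\delta)}{R(\delta n/2)}\le-1.$$

(b) *For every $(P,\mu)\in\Theta_R$,*
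$$\limsup_{n\to\infty}\frac{\log\mathbb P_\mu(\|T^\alpha_n-f\|_1>\delta)}{R(\theta(\alpha,\delta)n)}\le-1.$$

(c) *$T_n^\alpha$ is $\alpha$-efficient.*

For $R(t)=t^\gamma$, define the exponent that an estimator guarantees on $\Theta_R$ by
$$\mathcal R(T,\delta)=\inf_{(P,\mu)\in\Theta_R}\ \liminf_{n\to\infty}\ -n^{-\gamma}\log\mathbb P_\mu(\|T_n-f\|_1>\delta).$$
Theorems 2.2 and 2.3 together give, for $0<\delta<1$,
$$\boxed{\ \max_{T\ \alpha\text{-efficient}}\mathcal R(T,\delta)=\min\Big\{\frac12,\ 1-\alpha+\frac{\alpha\delta}2\Big\}^{\gamma},\qquad \max_{T}\mathcal R(T,\delta)=2^{-\gamma}.\ }\tag{2.4}$$
For all $0<\delta<2$ they also give
$$\max_{T\ 1\text{-efficient}}\mathcal R(T,\delta)=\mathcal R(f^*,\delta)=(\delta/2)^\gamma.\tag{2.5}$$
So for $\delta<1$ the kernel estimator attains only the fraction $\delta^\gamma$ of the best exponent. Yet an estimator that improves on it at a single level $\delta$ must violate (1.3) somewhere on $\Theta$.

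The efficiency stated in [13, Theorem 2.4] is local, in that the level tends to $0$. Even this weaker property has a price, and even when it is required at only one chain. Put
$$\sigma^2(V)={\rm Var}_\mu(V)+2\sum_{j\ge1}{\rm Cov}_\mu(V,P^jV),\qquad \sigma_*^2=\sup_{\|V\|\le1}\sigma^2(V).$$

**Theorem 2.4.** *Let $\alpha\in(0,1]$. Suppose that, for one pair $(P,\mu)\in\Theta$ with $l=N=1$ (for example one i.i.d. law),*
$$\limsup_{s\to0+}\frac1{s^2}\limsup_{n\to\infty}\frac1n\log\mathbb P_\mu(\|T_n-f\|_1>s)\le-\frac\alpha{2\sigma_*^2}.\tag{2.6}$$
*Then for every $\theta\in(1-\alpha,1)$ and every sufficiently small $\delta>0$,* (2.2) *holds for some $(Q,\nu)\in\Theta_R$. In particular, if $\alpha=1$ and $R(t)=t^\gamma$, then $\mathcal R(T,\delta)\to0$ as $\delta\to0$.*

For $R(t)=t^\gamma$ and $\alpha\ge1/2$ the threshold $1-\alpha$ is sharp, because $T_n^\alpha$ satisfies (2.6) and $\theta(\alpha,\delta)\ge1-\alpha$ for all $\delta$.

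**Remark 2.1.** The chain in (2.2) depends on the estimator but not on $n$. The lower bounds are therefore individual, in the spirit of [7, 2], and are not an effect of requiring uniformity over $\Theta_R$. The chain has a transition density, which is only claimed to be measurable. We do not treat submodels with smoothness assumptions, and we do not determine the trade-off when $\delta\ge1$ and $\alpha<1$.

**Remark 2.2.** The idea of Theorem 2.1 is as follows. Consider a sample whose first $\theta n$ points look like $P$ and whose remaining points look like another chain $Q$. Under $P$, its cost is $(1-\theta)n$ times the relative entropy rate of $Q$. So (2.1) forces the estimator to answer $f$ on a positive proportion of such samples. But a small perturbation of $Q$ produces the same samples at cost about $R(\theta n)$, by one long excursion that imitates $P$ inside a set of very small measure.

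## 3. Several lemmas

We first state what we use from [13]. For bounded $V$, let
$$\Lambda(V)=\lim_{n\to\infty}\frac1n\log\sup_x\mathbb E_x\exp\sum_{i<n}V(X_i).$$

**Lemma 3.1** (Lei and Wu). *Let $(P,\mu)\in\Theta$.*

(a) *For each $t_0$ there is $C\ge1$ such that $\sup_x\mathbb E_x\exp\sum_{i<n}V(X_i)\le Ce^{n\Lambda(V)}$ for all $n$ and all $\|V\|\le t_0$.*

(b) *If $\|V\|\le1$ and $s'>s>0$, then $\sup_{t\ge0}\{t(s'+\mu(V))-\Lambda(tV)\}\ge I(s)$.*

(c) *If $I(s)<H_1$, there is a Markov kernel $Q$ such that $dQ(x,\cdot)/dP(x,\cdot)$ is uniformly bounded away from $0$ and $\infty$, and whose invariant law $\nu$ satisfies*
$$\|\nu-\mu\|_{\rm TV}>s,\qquad \mathcal H(Q):=\int H\big(Q(x,\cdot)\,|\,P(x,\cdot)\big)\,\nu(dx)<H_1.$$

(d) *If $l=N=1$, then $I(s)/s^2\to1/(2\sigma_*^2)$ as $s\to0+$.*

In [13], part (a) is proved in Section 4, and (b) follows from (2.8) and (3.11). Part (c) follows from Lemmas 3.1 and 3.4, formula (3.8), and Step 3 of Section 5. Part (d) is contained in Lemma 7.2.

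The next lemma is a form of Devroye's partition argument [6].

**Lemma 3.2.** *Let $\eta>0$. For all small $h$ there is a partition $\Pi_h$ of $\mathbb R^d$ into $O(h^{-d})$ Borel sets such that every probability $\lambda$ satisfies*
$$\|K_h*\lambda-f\|_1\le\eta+\sum_{B\in\Pi_h}|\lambda(B)-\mu(B)|=\eta+2\max_{A\in\sigma(\Pi_h)}(\lambda(A)-\mu(A)).$$

*Proof.* Choose $b>0$ with $\|K(\cdot-z)-K\|_1\le\eta/6$ for $|z|_\infty\le b$, and a bounded set of $\mu$-measure at least $1-\eta/6$. Let $\Pi_h$ consist of the grid cubes of side $bh$ that meet this set, together with the complement $O$ of their union.

Put $\chi=\lambda-\mu$. For a cube $B$ with corner $x_B$,
$$\|K_h*(1_B\chi)-\chi(B)K_h(\cdot-x_B)\|_1\le\tfrac\eta6|\chi|(B).$$
These errors sum to at most $\eta/3$. Also $|\chi|(O)\le|\chi(O)|+2\mu(O)\le|\chi(O)|+\eta/3$. Finally, $\|K_h*f-f\|_1\le\eta/3$ for small $h$. $\square$

It is classical that moments of return times yield subgeometric mixing rates; see [18]. We need a converse that loses nothing in the constant in front of $R$.

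**Lemma 3.3.** *Let $(P,\mu)\in\Theta_R$ and $\kappa\in(0,1)$. There is a Borel set $G$, with return time $\tau=\inf\{m\ge1:X_m\in G\}$, such that*
$$D:=\sum_{m\ge0}\sup_{x\in G}\|P^m(x,\cdot)-\mu\|_{\rm TV}<\infty$$
*and*
$$\omega(L):=\sup_{\lambda\in\{\mu\}\cup\{\delta_x:\,x\in G\}}\mathbb E_\lambda\big[\tau e^{\kappa R(\tau)};\ \tau>L\big]\to0\qquad(L\to\infty).$$

*Proof.* Fix $\kappa<\kappa_1<\kappa_2<1$. Since $R(m)/\log m\to\infty$, the function
$$Z(x)=\sum_{m\ge0}e^{\kappa_2R(m)}\|P^m(x,\cdot)-\mu\|_{\rm TV}$$
is $\mu$-integrable. Take $G=\{Z\le z\}$ with $\mu(G^c)\le1/20$. Then
$$d_m:=\sup_{x\in G}\|P^m(x,\cdot)-\mu\|_{\rm TV}\le ze^{-\kappa_2R(m)},$$
so $D<\infty$. Choose an integer $s\ge1$ with $\sum_{i\ge1}e^{\kappa_1R(si)}d_{si}\le1/20$, and put
$$t_j(x)=\mathbb P_x(X_s,X_{2s},\dots,X_{js}\notin G),\qquad \bar t_j=\mu(t_j),\qquad a_j=\sup_Gt_j,$$
with $t_0=1$. Decomposing according to the last visit to $G$ gives
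$$1=t_j(x)+\sum_{i=1}^jP^{si}(1_Gt_{j-i})(x).$$
Subtracting the $\mu$-integral of this identity, we obtain
$$|t_j(x)-\bar t_j|\le b_j:=\sum_{i=1}^jd_{si}\,a_{j-i},\qquad x\in G.$$
By stationarity, $\bar t_{j+1}=\bar t_j-\mu(1_Gt_j)$. Therefore
$$a_j\le\bar t_j+b_j,\qquad \bar t_{j+1}\le\bar t_j/20+b_j.$$

The weight $W(j)=\exp\min\{j,\kappa_1R(sj)\}$ is submultiplicative, and $W(1)\le e$. For a fixed $j_0$ write $[a]=\sum_{j\le j_0}W(j)a_j$, and similarly for the other sequences. Then $[b]\le[a]/20$ and $[a]\le[\bar t]+[b]$, so $[b]\le[\bar t]/19$. Hence
$$[\bar t]\le1+e\big(\tfrac1{20}+\tfrac1{19}\big)[\bar t].$$
This gives $[\bar t]\le2$ and $[a]\le3$ for every $j_0$. Since $W(j)=e^{\kappa_1R(sj)}$ for large $j$, we get $\mathbb P_\lambda(\tau>m)\le Ce^{-\kappa_1R(m)}$, uniformly over the initial laws in the statement. This implies $\omega(L)\to0$. $\square$

We now introduce the chains used in the lower bounds. Fix a probability $\mu\ll dx$ on $E$ and a constant $c\in(0,1]$. Put
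$$\pi_u=\frac{e^{-R(u)}}{16u^3}\quad(u\ge1),\qquad\text{so that}\quad\sum_{u\ge1}u\pi_ue^{R(u)}\le\frac18.$$
Consider triples $(Q,r,\nu)$, where $Q(x,dy)=q(x,y)\mu(dy)$ is a Markov kernel, $\nu$ is an invariant probability of $Q$, and $r:E\to\{0,1,2,\dots\}$ is Borel. Write $E_0=\{r=0\}$ and $\mu_0=\mu(\cdot|E_0)$. The triple is *admissible* if $\mu(E_0)\ge1/2$ and, for $\mu$-a.e. $x$:

- (A1) if $r(x)\ge1$, then $Q(x,\{r<r(x)\})=1$;
- (A2) if $r(x)=0$, then $Q(x,\{r=u\})\le\pi_u$ for all $u\ge1$;
- (A3) if $r(x)=0$, then $Q(x,\cdot)\ge c\,\mu(\cdot\cap E_0)$.

A chain started outside the exceptional null set almost surely never visits it, so we ignore that set.

**Lemma 3.4.** *Let $(Q,r,\nu)$ be admissible, and let $\Phi$ be nondecreasing with $\Phi(0)=0$. Then*
$$Q^t(\Phi\circ r)(x)\le\sum_{u\ge1}u\pi_u\Phi(u)\qquad\text{for }t\ge r(x),\tag{3.1}$$
*and $\nu(\Phi\circ r)$ satisfies the same bound. Moreover $\nu(E_0)\ge7/8$, $\nu\ge\frac c4\mu_0$, and $(Q,\nu)\in\Theta_R$.*

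*Proof.* By (A1), the chain visits $E_0$ by time $r(x)$. If $r(X_t)\ge1$ and the last visit to $E_0$ was at time $t-i$, then $r(X_{t-i+1})\ge\max\{i,r(X_t)\}$. By (A2), the left side of (3.1) is therefore at most $\sum_{i\ge1}\sum_{u\ge i}\pi_u\Phi(u)$, which is the right side.

For bounded $\Phi$, the bound for $\nu$ follows by integrating and letting $t\to\infty$. Monotone convergence gives the general case. Taking $\Phi=1_{[1,\infty)}$ gives $\nu(E_0)\ge7/8$. Then (A3) gives $\nu=\nu Q\ge\frac c4\mu_0$.

To bound $\beta$, we couple two $Q$-chains $X,Y$ with independent initial states of law $\nu$. When both are in $E_0$, they jump with probability $c/2$ to a common point of law $\mu_0$, and otherwise use the residual kernels. In other states they move independently. After their meeting time $\tau_c$ they move together. Put
$$t_0=0,\qquad \xi_i=\max\{r(X_{t_i}),r(Y_{t_i})\},\qquad t_{i+1}=t_i+1+\xi_i.$$
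For $\lambda>0$ let
$$\psi(t)=\min\{\lambda t,R(t)\},\qquad v(u)=1+c1_{\{u\ge1\}},\qquad \Psi(u)=e^{\psi(1+u)}v(u).$$
Applying (3.1) to each coordinate, with $(\mathcal F_t)$ the joint filtration, we get
$$\mathbb E[\Psi(\xi_{i+1})\mid\mathcal F_{t_i}]\le\Psi(0)+2\sum_uu\pi_u(\Psi(u)-\Psi(0)).$$
By dominated convergence, the limit of the right side as $\lambda\to0$ is at most $1+c/4$. Fix $\lambda$ so that the right side is at most $1+c/3$. Since $\Psi\ge1$,
$$\mathbb E\big[1_{\{\tau_c>t_{i+1}\}}\Psi(\xi_{i+1})\mid\mathcal F_{t_i}\big]\le1-\tfrac c2\,1_{\{\xi_i=0\}}+\tfrac c3\le(1-\tfrac c6)\,v(\xi_i).$$
Hence the variables $Z_i=1_{\{\tau_c>t_i\}}v(\xi_i)\exp\sum_{j\le i}\psi(1+\xi_j)$ satisfy $\mathbb EZ_{i+1}\le(1-c/6)\mathbb EZ_i$. Also $\mathbb EZ_0<\infty$, because $\nu(e^{R\circ r})<\infty$.

It follows that $\tau_c$ is finite and, by subadditivity of $\psi$,
$$\mathbb Ee^{\psi(\tau_c)}\le1+\sum_i\mathbb EZ_i<\infty.$$
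Finally $\beta(m)\le\mathbb P(\tau_c>m)$, and $\psi(m)=R(m)$ for large $m$. $\square$

We identify triples that agree almost everywhere, and use the metric
$$\|q-q'\|_{L^1(\mu\otimes\mu)}+\mu(r\ne r')+\|\nu-\nu'\|_{\rm TV}.\tag{3.2}$$
For each $n$, the stationary law of $(X_0,\dots,X_{n-1})$ depends continuously on the triple, in total variation. Indeed, its density $\frac{d\nu}{d\mu}(x_0)\prod_i q(x_{i-1},x_i)$ converges in $\mu^{\otimes n}$-measure when the triple converges, and Scheffé's lemma applies.

The admissible triples form a *complete* space for (3.2). To see this, pass to a subsequence of a Cauchy sequence along which, for a.e. $x$, the rows $q(x,\cdot)$ converge in $L^1(\mu)$ and $r(x)$ is eventually constant. Then (A1)–(A3) pass to the limit. Invariance does too, by the continuity just proved.

Call an admissible triple *elementary* if $q$ and $r$ are bounded, (A1) and (A2) hold for all $x$, $\mu(E_0)>1/2$, and $\inf_{E_0\times E_0}q>c$. In that case, with $b=1+\max r$, we have the Doeblin condition $Q^b(x,\cdot)\ge(c/2)^b\mu_0$. So $Q^t(x,\cdot)\to\nu$ geometrically and uniformly in $x$. Summing the series $\lambda-\nu=\sum_{t\ge0}(\lambda-\lambda Q)Q^t$ gives
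$$\|\lambda-\nu\|_{\rm TV}\le C_Q\|\lambda-\lambda Q\|_{\rm TV}\qquad\text{for every probability }\lambda.\tag{3.3}$$
Let $Q^{[j]}$ denote the law of $(X_0,\dots,X_{j-1})$ under $\mathbb Q_{\mu_0}$.

**Lemma 3.5** (Inserting an excursion). *Let $(Q,r,\nu)$ be elementary and $\theta\in(0,1)$. For each $n$ in an infinite set, let $m=\lfloor\theta n\rfloor$, and let $B_1,\dots,B_m$ be disjoint Borel sets of common $\mu$-measure $a=a_n\in(0,n^{-3}]$. Put $\mathsf U=\bigotimes_{i=1}^m\mu(\cdot|B_i)$. For large $n$ there is an elementary triple $(Q',r',\nu')$ with the following properties as $n\to\infty$.*

(a) *It converges to $(Q,r,\nu)$ in the metric* (3.2).

(b) *Uniformly over Borel sets $A\subset E^n$,*
$$\mathbb Q'_{\nu'}\big((X_0,\dots,X_{n-1})\in A\big)\ge\frac{c\,\pi_m}4\Big[\max\Big\{(\mathsf U\otimes Q^{[n-m]})(A),\ (Q^{[n-m]}\otimes\mathsf U)(A)-\tfrac18\Big\}-o(1)\Big].$$

(c) *If $a\ge n^{-3}/2$ and $P(x,dy)=p(x,y)\mu(dy)$ with $1/M\le p\le M$, then $\limsup\mathcal H(Q')\le\mathcal H(Q)$.*

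*Proof.* Put $B=\bigcup_iB_i$, $E_0'=E_0\setminus B$ and $\mu_0'=\mu(\cdot|E_0')$. Redirect the transitions into $B$ by setting
$$\widetilde Q(x,\cdot)=Q(x,\cdot\setminus B)+Q(x,B)\mu_0'.$$
Define
$$Q'(x,\cdot)=\begin{cases}(1-\pi_m)\widetilde Q(x,\cdot)+\pi_m\,\mu(\cdot|B_1),&x\in E_0',\\ \widetilde Q(x,\cdot),&x\notin E_0\cup B,\\ \mu(\cdot|B_{i+1}),&x\in B_i,\ i<m,\\ \mu_0',&x\in B_m.\end{cases}$$
Let $r'=m+1-i$ on $B_i$, and $r'=r$ outside $B$.

Condition (A1) is clear. Once $m>\max r$, the level $m$ is entered from $E_0'$ with probability exactly $\pi_m$, and the entrance probabilities of the other positive levels do not increase. So (A2) holds. The two strict inequalities in the definition of an elementary triple persist for large $n$, since $\mu(B)\le n^{-2}$ and $\pi_m\to0$. By the Doeblin condition, $Q'$ has a unique invariant law $\nu'$, and the new triple is elementary.

(a) For $x\notin B$,
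$$\|Q'(x,\cdot)-Q(x,\cdot)\|_{\rm TV}\le2\pi_m+2\|q\|\mu(B).$$
Also $\nu'(B_i)=\nu'(B_1)\le\pi_m$, so $\nu'(B)\le m\pi_m\to0$. Hence $\|\nu'-\nu'Q\|_{\rm TV}\to0$, and (3.3) gives $\nu'\to\nu$. The other two terms of (3.2) tend to zero because $\mu(B)\to0$.

(b) On $B^c$ we have $\mu_0'\ge\mu_0$, and on $B^c\times B^c$ we have $q'\ge(1-\pi_m)q$. Moreover $(1-\pi_m)^n\to1$. A path with law $Q^{[n-m]}$ meets $B$ with probability at most $n\max\{2,\|q\|\}\mu(B)=o(1)$.

For the first bound, Lemma 3.4 gives $\nu'=\nu'Q'\ge\frac78\pi_m\,\mu(\cdot|B_1)$. Started from $\mu(\cdot|B_1)$, the first $m$ states have law $\mathsf U$, and the next is independent of them with law $\mu_0'$. We keep only the continuations that avoid $B$.

For the second bound, use $\nu'\ge\frac c4\mu_0'$. We keep the initial paths of length $n-m$ that avoid $B$ and end in $E_0$. By (3.1), this discards $Q^{[n-m]}$-mass at most $1/8+o(1)$. The chain then enters $B_1$ with probability $\pi_m$, and given this the remaining states have law $\mathsf U$.

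(c) Write $e_Q(x)=H(Q(x,\cdot)|P(x,\cdot))$, a bounded function. The densities of $\widetilde Q(x,\cdot)$ are uniformly bounded and tend to $q(x,\cdot)$ in $L^1(\mu)$, uniformly in $x$. Therefore $e_{\widetilde Q}\to e_Q$ uniformly.

On $B$ we have $e_{Q'}\le\log(M/a)$. Outside $B$, convexity gives $e_{Q'}\le e_{\widetilde Q}+\pi_m\log(M/a)$. Hence
$$\mathcal H(Q')\le\nu'(e_Q)+o(1)+(m+1)\pi_m\log(2Mn^3)\longrightarrow\nu(e_Q)=\mathcal H(Q).\qquad\square$$

The last lemma provides chains in $\Theta$ whose exponent is almost linear in the level.

**Lemma 3.6.** *For $0<\varepsilon\le1/16$ there is $(P,\mu)\in\Theta$ on $[0,1]^d$, with $l=N=1$, such that*
$$\varepsilon\big(s/2-5\sqrt\varepsilon\big)\le I(s-)\le I(s)\le-\log(1-\varepsilon),\qquad 0<s<2-2\varepsilon.$$

*Proof.* Let $\mu$ be uniform and choose $B$ with $\mu(B)=\varepsilon$. Let $\mu_x=\mu(\cdot|B)$ for $x\in B$, and $\mu_x=\mu(\cdot|B^c)$ otherwise. Put
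$$P(x,\cdot)=(1-\varepsilon)\mu_x+\varepsilon\mu.$$
This kernel preserves $\mu$, and its density is bounded away from $0$ and $\infty$.

For $\nu=\mu(\cdot|B)$ we have $\|\nu-\mu\|_{\rm TV}=2-2\varepsilon$, and $Pu\ge(1-\varepsilon)\nu(u)$ on $B$. Jensen's inequality gives $J(\nu)\le-\log(1-\varepsilon)$, which proves the upper bound.

For the lower bound we show that $J(\nu)\ge\varepsilon(\|\nu-\mu\|_{\rm TV}/2-5\sqrt\varepsilon)$ for every $\nu$. We may assume $J(\nu)\le\varepsilon$. Let $\bar\nu=\int\mu_x\,\nu(dx)$. For $\|V\|\le1$, the function $u(x)=1+\sqrt\varepsilon\,(V(x)-\mu_x(V))$ satisfies $Pu=1$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\varepsilon\ge J(\nu)\ge\sqrt\varepsilon\,(\nu(V)-\bar\nu(V))-4\varepsilon.$$
So $\|\nu-\bar\nu\|_{\rm TV}\le5\sqrt\varepsilon$, and hence $\|\nu-\mu\|_{\rm TV}\le2\nu(B)+6\sqrt\varepsilon$.

Next take $u=\varepsilon^{-1/2}1_B+1_{B^c}$. Then $Pu/u\le1-\varepsilon1_B+2\varepsilon^{3/2}$, so $J(\nu)\ge\varepsilon\nu(B)-2\varepsilon^{3/2}$. Combining the two estimates proves the claim. $\square$

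## 4. Proof of Theorem 2.1

When $l=N=1$, H1 gives $P(x,dy)=p(x,y)\mu(dy)$ with $1/M\le p\le M$. Let $A_n\subset E^n$ be the set where $\|T_n-f\|_1\le s$. By (2.1), there are constants $H_2>H_1>I(s+\delta)$ and an infinite set $\mathcal N$ such that
$$\mathbb P_\mu(A_n^c)\le e^{-(1-\theta)H_2n},\qquad n\in\mathcal N.\tag{4.1}$$

*Step 1 (Reduction to a density statement).* The kernel given by Lemma 3.1(c) at level $s+\delta$ is elementary, with $r\equiv0$, if $c$ is small enough. So for some $c,\zeta>0$ the set
$$\mathcal E=\{(Q,r,\nu)\text{ elementary}:\ \mathcal H(Q)<H_1,\ \|\nu-\mu\|_{\rm TV}>s+\delta+\zeta\}$$
is nonempty. Its closure $\overline{\mathcal E}$ among the admissible triples is a complete metric space. The sets
$$\mathcal O_{n_0}=\bigcup_{n\ge n_0}\big\{(Q,r,\nu)\in\overline{\mathcal E}:\ \mathbb Q_\nu(A_n)>n^{-4}e^{-R(\theta n)}\big\}$$
are open in it.

If they are all dense, Baire's theorem gives a triple that belongs to all of them. By Lemma 3.4, $(Q,\nu)\in\Theta_R$. Its density satisfies $\|g-f\|_1\ge s+\delta+\zeta$, so $\|T_n-g\|_1>\delta$ on $A_n$, and (2.2) follows.

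It remains to approximate a given $(Q,r,\nu)\in\mathcal E$ by elements of $\mathcal O_{n_0}$.

*Step 2 (A sample that changes its law).* Since $\mu$ is nonatomic, there are nested partitions of $E$ into $2^j$ cells of equal $\mu$-measure which generate the Borel $\sigma$-field modulo $\mu$. Given $n$, use the one whose cells have measure $a\in(n^{-3}/2,n^{-3}]$.

Put $m=\lfloor\theta n\rfloor$ and $p_m=\prod_{i=1}^{m-1}p(x_{i-1},x_i)$. Let $\bar p_m$ and $\bar p$ be the averages of $p_m$ and $p$ over products of cells, with respect to $\mu^{\otimes m}$ and $\mu^{\otimes2}$. Define a probability on $E^n$ by
$$\Gamma_n=(\bar p_m\,\mu^{\otimes m})\otimes Q^{[n-m]}.$$

By Jensen's inequality, $\int\bar p_m\log\bar p_m\le\int p_m\log p_m$. The marginals of $p_m$ and $\bar p_m$ on two consecutive coordinates are $p$ and $\bar p$. Therefore
$$\int\bar p_m\log\frac{\bar p_m}{p_m}\,d\mu^{\otimes m}\le(m-1)\int(p-\bar p)\log p\,d\mu^{\otimes2}=o(n),$$
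by martingale convergence and the boundedness of $\log p$.

Let $\mathbb P_\mu^{(n)}$ be the law of $(X_0,\dots,X_{n-1})$ under $\mathbb P_\mu$. By the chain rule and the convergence $\mu_0Q^i\to\nu$,
$$H(\Gamma_n|\mathbb P_\mu^{(n)})\le o(n)+\log(2M)+\sum_{i=0}^{n-m-2}\mu_0Q^i(e_Q)=(1-\theta)\mathcal H(Q)\,n+o(n).$$
We now apply the entropy inequality
$$\Gamma_n(A_n^c)\log\frac1{\mathbb P_\mu(A_n^c)}\le H(\Gamma_n|\mathbb P_\mu^{(n)})+\log2.$$
With (4.1), it shows that for large $n\in\mathcal N$,
$$\Gamma_n(A_n)\ge3b,\qquad\text{where }3b:=1-H_1/H_2>0.\tag{4.2}$$

*Step 3 (Choice of the excursion).* The measure $\Gamma_n$ is a mixture of the measures $\mathsf U\otimes Q^{[n-m]}$, where $(B_1,\dots,B_m)$ is distributed as the sequence of cells visited by the stationary $P$-chain. Since $P^j(x,\cdot)\le M\mu$ for $j\ge1$, this sequence contains a repetition with probability at most $Mm^2a\to0$.

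By (4.2), for large $n\in\mathcal N$ we can therefore choose distinct cells with $(\mathsf U\otimes Q^{[n-m]})(A_n)\ge2b$. Apply Lemma 3.5 to these cells. By parts (a) and (c), the new triples converge to $(Q,r,\nu)$ and eventually lie in $\mathcal E$. By part (b), for large $n\in\mathcal N$,
$$\mathbb Q'_{\nu'}(A_n)\ge\frac{cb}4\,\pi_m\ge\frac{cb}{64}\,n^{-3}e^{-R(\theta n)}>n^{-4}e^{-R(\theta n)}.$$
Hence $\mathcal O_{n_0}$ is dense. $\square$

## 5. Proof of Theorem 2.2

### 5.1. Proof of part (a)

The assumption on $\theta$ reads $1-\theta<\alpha(1-\delta/2)$. Choose $s\in(0,2-\delta)$ with $1-\theta<\alpha s/2$. For small $\varepsilon$, the chain of Lemma 3.6 satisfies
$$\alpha I(s-)\ge\alpha\varepsilon\big(s/2-5\sqrt\varepsilon\big)>-(1-\theta)\log(1-\varepsilon)\ge(1-\theta)I(s+\delta).$$
So $\alpha$-efficiency implies (2.1) for this chain, and Theorem 2.1 applies. $\square$

### 5.2. Proof of part (b)

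Let $\mu$ be uniform on $E=[0,1]^d$. Since $\delta<1$, for small $c,\zeta>0$ there are densities $g_1,g_2$ on $E$ with values in $[2c,2]$ and $\|g_1-g_2\|_1>2(\delta+\zeta)$. The two sets $A_n^i=\{\|T_n-g_i\|_1>\delta+\zeta\}$ cover $E^n$.

Let $\mathcal E_i$ be the set of elementary triples with $\|\nu-g_i\,dx\|_{\rm TV}<\zeta$. It contains the i.i.d. chain with density $g_i$. In $\overline{\mathcal E}_1\times\overline{\mathcal E}_2$, let $\mathcal O_{n_0}$ be the open set of pairs such that, for some $n\ge n_0$ and some $i$, the $i$-th stationary chain gives $A_n^i$ probability greater than $n^{-4}e^{-R(n/2)}$.

We show that $\mathcal O_{n_0}$ is dense. Take a pair in $\mathcal E_1\times\mathcal E_2$, with kernels $Q_1,Q_2$, and let $n=2m$. The measure $Q_1^{[m]}\otimes Q_2^{[m]}$ gives mass at least $1/2$ to $A_n^1$ or to $A_n^2$.

Suppose it does so to $A_n^2$. For $\mathbf x\in E^m$, put
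$$\varphi(\mathbf x)=Q_2^{[m]}\{\mathbf y:(\mathbf x,\mathbf y)\in A_n^2\}.$$
Since $Q_1^{[m]}\ll\mu^{\otimes m}$, the set $\{\varphi>1/3\}$ has positive $\mu^{\otimes m}$-measure. Along the nested partitions of Section 4, the coordinates of almost every $\mathbf x$ eventually lie in distinct cells, and the average of $\varphi$ over the product of these cells tends to $\varphi(\mathbf x)$. So there are distinct cells, of common measure at most $n^{-3}$, with
$$(\mathsf U\otimes Q_2^{[m]})(A_n^2)>1/3.$$
In this case we apply Lemma 3.5 to $Q_2$.

If instead the set is $A_n^1$, the same argument on the last $m$ coordinates gives cells with $(Q_1^{[m]}\otimes\mathsf U)(A_n^1)>1/3$. We then apply Lemma 3.5 to $Q_1$.

In both cases, the modified chain gives the relevant set probability at least $\frac c4\pi_m(\frac13-\frac18-o(1))$. For large $n$ this exceeds $n^{-4}e^{-R(n/2)}$. The modified pairs converge to the original pair, so $\mathcal O_{n_0}$ is dense.

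By Baire's theorem some pair lies in every $\mathcal O_{n_0}$. One index $i$ then occurs for infinitely many $n$. The corresponding chain belongs to $\Theta_R$ by Lemma 3.4. Its density satisfies $\|g-g_i\|_1\le\zeta$, so $\|T_n-g\|_1>\delta$ on $A_n^i$. $\square$

## 6. Proof of Theorem 2.3

### 6.1. Proof of parts (a) and (b)

Fix $\kappa\in(0,1)$ and a small $\eta\in(0,1)$. Take $G$ and $D$ from Lemma 3.3, and an integer $L\ge1$ with $\omega(L)\le\eta^2$. Let $\Pi=\Pi_{h_n}$ be the partition of Lemma 3.2.

*Step 1 (Time spent in long gaps).* Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the positive times at which the chain visits $G$. The $i$-th *gap* is the interval $[\tau_{i-1},\tau_i)$, of length $\ell_i$. It is *long* if $\ell_i>L$. The first $n$ gaps cover $[0,n)$.

For $\lambda>0$ let $\psi_\lambda(t)=\min\{\lambda t,\kappa R(t)\}$. Then $e^{\psi_\lambda(t)}-1\le\lambda te^{\kappa R(t)}$. By the strong Markov property,
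$$\mathbb E_\mu\exp\sum_{i\le n}\psi_\lambda(\ell_i)1_{\{\ell_i>L\}}\le(1+\lambda\omega(L))^n\le e^{n\lambda\eta^2}.\tag{6.1}$$
Put
$$U=\sum_{i\le n}\ell_i1_{\{\ell_i>L\}},\qquad U'=\sum_{i\le n}\ell_i1_{\{L<\ell_i\le w/\eta\}}.$$

For $a>0$, take $\lambda=R(an)/(an)$. Since $\psi_\lambda$ is subadditive, the sum in (6.1) is at least $\psi_\lambda(an)=\kappa R(an)$ on $\{U\ge an\}$. Hence
$$\mathbb P_\mu(U\ge an)\le\exp\{-(\kappa-\eta^2/a)R(an)\}.\tag{6.2}$$

Next take $\lambda=\kappa R(w/\eta)/(w/\eta)\ge\kappa\eta R(w)/w$. By concavity, $\psi_\lambda(t)=\lambda t$ for $t\le w/\eta$. Hence
$$\mathbb P_\mu(U'\ge2\eta^2n)\le\exp\{-\kappa\eta^3\,nR(w)/w\}.\tag{6.3}$$

*Step 2 (One block).* In this step we assume only $wh_n^d\to\infty$. Let $U_j$ be the number of times in the $j$-th block that lie in long gaps. We claim that, for some $c_1>0$ and all large $n$, there is an event $F_j$ determined by the $j$-th block, whose conditional probability given the earlier blocks is at most $e^{-c_1w}$, and such that
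$$\|f_{n,j}-f\|_1\le2U_j/w+7\eta\qquad\text{outside }F_j.\tag{6.4}$$

Put $u=\lceil(L+D)/\eta\rceil$, and cut the block into $v=\lceil w/u\rceil\le2w/u$ intervals of length at most $u$. Fix $A\in\sigma(\Pi)$. For the $t$-th interval, let $Y_t^A$ be the sum of $1_A(X_i)-\mu(A)$ from the first visit to $G$ in that interval to the end of the interval. Set $Y_t^A=0$ if there is no such visit.

We have $|Y_t^A|\le u$. By the strong Markov property, the conditional mean of $Y_t^A$ given the past before the interval is at most $D$. The Azuma–Hoeffding inequality therefore shows that
$$F_j=\Big\{\max_{A\in\sigma(\Pi)}\sum_{t\le v}Y_t^A>vD+\eta w\Big\}$$
has conditional probability at most $2^{|\Pi|}e^{-\eta^2w/(4u)}$. Since $|\Pi|=o(w)$, this is at most $e^{-c_1w}$.

In each interval, the times omitted from $Y_t^A$ lie in a single gap. Either that gap is long, or there are at most $L$ such times. So outside $F_j$, for every $A\in\sigma(\Pi)$, the sum of $1_A(X_i)-\mu(A)$ over the block is at most
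$$U_j+v(L+D)+\eta w\le U_j+3\eta w.$$
Lemma 3.2 now gives (6.4).

*Step 3 (Part (a)).* Apply Step 2 to the single block with $w=n$, and put $a=(\delta-7\eta)/2$. By (6.2),
$$\mathbb P_\mu(\|f_n^*-f\|_1>\delta)\le e^{-c_1n}+\exp\{-(\kappa-\eta^2/a)R(an)\}.$$
We have $R(an)\ge(2a/\delta)R(\delta n/2)$ and $R(n)=o(n)$. Letting $\eta\to0$ and $\kappa\to1$ proves (a).

*Step 4 (A deterministic bound for $T_n^\alpha$).* Call $j$ *good* if $\|f_{n,j}-f\|_1\le\rho$. Suppose that the number $b$ of other indices is less than $k/2$. We claim that
$$\|T_n^\alpha-f\|_1\le7\rho+2\Big(1-\frac{k-b}{k'}\Big)_+.\tag{6.5}$$
Every good $j$ has $\rho_j\le2\rho$, so $\rho_{j_*}\le2\rho$. The ball defining $\rho_{j_*}$ contains a good estimate, so $\|f_{n,j_*}-f\|_1\le3\rho$. All good estimates are then within $4\rho$ of $f_{n,j_*}$.

Consequently at least $\min\{k',k-b\}$ of the selected estimates are within $4\rho$ of $f_{n,j_*}$, and hence within $7\rho$ of $f$. The remaining ones are probability densities, so they are within $2$ of $f$. This proves (6.5).

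*Step 5 (Part (b)).* Write $\theta=\theta(\alpha,\delta)$ and fix $\zeta\in(0,\theta)$. Take $\eta$ so small that $63\eta<\min\{\delta,2\zeta\}$ and $a:=\theta-\zeta-5\eta>0$. Let $\Omega_n$ be the event that $U<an$, that $U'<2\eta^2n$, and that fewer than $\eta k$ of the $F_j$ occur. By Steps 1 and 2,
$$\mathbb P_\mu(\Omega_n^c)\le e^{-(\kappa-\eta^2/a)R(an)}+e^{-\kappa\eta^3nR(w)/w}+2^ke^{-c_1\eta kw}.\tag{6.6}$$
By (2.3) and $R(n)=o(n)$, the last two terms are $o(e^{-CR(n)})$ for every $C$.

We count the exceptional blocks on $\Omega_n$.

- A gap of length $\ell>w/\eta$ meets at most $\ell/w+2\le(1+2\eta)\ell/w$ blocks. So at most $(1+2\eta)an/w$ blocks meet such a gap.
- Among the other blocks, at most $2\eta n/w$ have $U_j>\eta w$.
- Fewer than $\eta k$ blocks have $F_j$ occurring.

By (6.4), every remaining block is good with $\rho=9\eta$. Since $a<1/2$ and $n/w\sim k$, for large $n$ we get
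$$b\le(a+5\eta)k=(\theta-\zeta)k<k/2.$$
Because $1-\theta\ge\alpha(1-\delta/2)$, it follows that $(k-b)/k'\ge1-\delta/2+\zeta-o(1)$. By (6.5), on $\Omega_n$ and for large $n$,
$$\|T_n^\alpha-f\|_1\le63\eta+(\delta-2\zeta+o(1))_+<\delta.$$
Thus (6.6) bounds the error probability. Use $R(an)\ge(a/\theta)R(\theta n)$, and let $\eta\to0$, $\zeta\to0$ and $\kappa\to1$. $\square$

### 6.2. Proof of part (c)

We adapt the union bound of [13, Section 6]. Let $(P,\mu)\in\Theta$ and $0<3\eta<s$. It suffices to prove that the exponent at level $s$ is at least $H_0$ whenever $0<H_0<I(s-3\eta)$.

For $\|V\|\le1$, the function
$$\phi(t)=t(s-2\eta+\mu(V))-\Lambda(tV)$$
is concave and vanishes at $0$. By Lemma 3.1(b), $\phi(t_1)\ge H_0$ for some $t_1\ge0$. Then $t=\min\{t_1,H_0/\eta\}$ satisfies $\phi(t)+t\eta\ge H_0$.

For a fixed set $S$ of $k'$ blocks, let $L_S$ be the empirical measure of the observations in these blocks. Apply Lemma 3.1(a), with $t_0=H_0/\eta$, at the start of each block of $S$. Markov's inequality gives
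$$\mathbb P_\mu\big(L_S(V)-\mu(V)>s-\eta\big)\le C^ke^{-k'wH_0},$$
where $C$ does not depend on $V$, $S$ or $n$.

Now $T_n^\alpha=K_{h_n}*L_{S_*}$. We use Lemma 3.2, and sum over all $S$ and all $\sigma(\Pi)$-measurable $V$ with values $\pm1$. This yields
$$\mathbb P_\mu(\|T_n^\alpha-f\|_1>s)\le2^{|\Pi|}(2C)^ke^{-k'wH_0}=e^{-\alpha H_0n+o(n)}.\qquad\square$$

## 7. Proof of Theorem 2.4

We first check that $0<\sigma_*^2<\infty$. Since $1/M\le p\le M$, the density of $P^j(x,\cdot)$ with respect to $\mu$ tends to $1$ uniformly and geometrically fast. This gives $\sigma_*^2<\infty$. It also gives $\sigma^2(1_A)\ge\mu(A)-C\mu(A)^2$, which is positive when $\mu(A)$ is small and positive.

Let $\theta\in(1-\alpha,1)$, and choose $\zeta>0$ with $(1-\theta)(1+\zeta)^2<\alpha$. By Lemma 3.1(d),
$$\lim_{s\to0+}\frac{(1-\theta)I(s+\zeta s)}{s^2}=\frac{(1-\theta)(1+\zeta)^2}{2\sigma_*^2}<\frac\alpha{2\sigma_*^2}.$$
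Together with (2.6), this shows that (2.1) holds with $\delta=\zeta s$ for all small $s$. Theorem 2.1 then gives (2.2) for all small $\delta$.

If $\alpha=1$ and $R(t)=t^\gamma$, we obtain $\limsup_{\delta\to0}\mathcal R(T,\delta)\le\theta^\gamma$ for every $\theta\in(0,1)$. This proves the last assertion. $\square$
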